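# Sharp Thresholds for Reconstructing a String from Noisy Substring Frequencies

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private string can be shared by publishing noisy frequencies of its length-k substrings, for example under edge-level Differential Privacy (DP). One purpose of the noise is to keep the string from being reassembled. We determine when this purpose is met. We fix an alphabet and an arbitrary noise, applied independently to the frequency of every length-k word. The adversary knows the source, the noise, the length n, and the first and last k−1 letters. Let h be the entropy rate of the source, and let D be the Kullback–Leibler divergence between the noisy versions of the frequencies 1 and 0. For Markov sources with positive transition probabilities and D > h, we prove that exact reconstruction has a sharp threshold in k, given explicitly by Rényi entropies and divergences. Above it, a polynomial-time algorithm succeeds with high probability. Below it, every algorithm fails. For every stationary ergodic source with h > 0, and (1+Ω(1)) ln n/h ≤ k = o(n), we prove an all-or-nothing law: almost all length-k substrings can be identified if D > h, and almost none if D < h. For uniformly random DNA, the Laplace mechanism with ε ≤ 2.28 prevents reconstruction for every k = o(n). With ε ≥ 2.82, the threshold is, to first order, the same as without noise.**

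***Index Terms*—differential privacy, string reconstruction, de Bruijn graphs, phase transitions**

## I. Introduction

Genomes, documents and activity logs are strings, and many mining tasks need only the frequencies of their length-$k$ substrings ($k$-mers). These frequencies can give away the string itself. They are the edge multiplicities of a de Bruijn graph in which the string is an Eulerian path. For a random string of length $n$, this path is unique once $k$ exceeds a constant multiple of $\log n$ [2], [3].

Chen et al. [1] proposed to perturb the multiplicities under edge-level DP, with the prevention of reconstruction as a stated goal. However, edge-level DP hides one $k$-mer occurrence at a time, while a letter takes part in $k$ occurrences. Their work does not analyze an adversary who exploits this redundancy. We do so for arbitrary independent noise, which includes the Laplace, Gaussian and randomized response mechanisms.

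**Our Privacy Setting.** Fix an alphabet $\Sigma$ of size $\sigma\ge2$ and probability distributions $P_0,P_1,\dots$ on a common space. The string $S$ consists of $n$ letters from a fixed stationary source. For every $w\in\Sigma^k$, the data owner independently publishes $Y_w\sim P_m$, where $m$ is the number of occurrences of $w$ in $S$. We write $P=P_1$ and $Q=P_0$.

**Problem 1 (String from Noisy Spectrum, SNS).** Given $n$, the values $Y_w$, and the first and last $k-1$ letters of $S$, output $S$.

In [1], all $(k-1)$-mers of $S$ are public. We reveal only two, because otherwise the noise has no first-order effect on reconstruction (Example 3). A *Markov source* is a stationary Markov chain of fixed order whose transition probabilities are all positive. Independent letters are a special case.

**Our Contributions.** Let $H_t$ be the Rényi entropy rate of the source and $D_t$ the Rényi divergence of $P$ from $Q$. Let $h$ and $D$ be the Shannon entropy rate and the Kullback–Leibler divergence. For a Markov source with $D>h$, define

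$$\alpha=\inf\{t\in[2/3,1):D_t>H_t\},\qquad k^*=\ln n\cdot\max\Big\{\frac{2}{H_2},\ \frac{\alpha}{(1-\alpha)H_\alpha}\Big\}.\tag{1}$$

Throughout, $\eta>0$ is an arbitrary constant, and "w.h.p." means with probability $1-o(1)$ as $n\to\infty$.

1. For Markov sources with $D>h$, we solve SNS w.h.p. in time polynomial in $n$ whenever $k\ge(1+\eta)k^*$. Near the threshold, the algorithm is one minimum-cost flow computation. See Section IV.

2. Under the same assumptions, we show that every algorithm fails w.h.p. when $k\le(1-\eta)k^*$. See Section V.

3. For stationary ergodic sources with $h>0$ and $(1+\eta)\ln n/h\le k=o(n)$, we show that the recoverable fraction of $k$-mers jumps from 0 to 1 at $D=h$. As a consequence, for Markov sources with $D<h$, no $k=o(n)$ allows SNS to be solved. See Section VI.

The results are asymptotic. They do not cover the boundary $D=h$, growing alphabets, or correlated noise.

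## II. Teaser: The Classic Mechanisms on DNA

For uniform letters, $H_t=\ln\sigma$ for all $t$, and (1) becomes $k^*=\frac{\alpha}{1-\alpha}\log_\sigma n$. If $D_{2/3}>\ln\sigma$, this is the noiseless threshold $2\log_\sigma n$.

**Example 1.** Adding Laplace noise of scale $1/\epsilon$ satisfies $\epsilon$-DP with respect to changing one multiplicity by one [7]. Here $D=\epsilon+e^{-\epsilon}-1$ and $D_{2/3}=-3\ln(2e^{-\epsilon/3}-e^{-2\epsilon/3})$. Gaussian noise of standard deviation $\varsigma$ has $D_t=t/(2\varsigma^2)$. For uniform DNA we obtain the following.

| Mechanism | SNS unsolvable for all $k=o(n)$ | $k^*=2\log_4n$, as without noise |
|---|---|---|
| Laplace | $\epsilon\le2.28$ | $\epsilon\ge2.82$ |
| Gaussian | $\varsigma\ge0.61$ | $\varsigma\le0.49$ |
| Presence bit flipped with probability $\phi\le1/2$ | $\phi\ge0.133$ | $\phi\le0.095$ |

No $\epsilon>0$ is safe for all sources. Any Markov source with $h<\epsilon+e^{-\epsilon}-1$ can be reconstructed from the Laplace release at some $k=O(\log n)$.

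**Example 2.** In sequencing by hybridization, the $k$-mers of uniform DNA are reported with errors. For false-negative rate 0.1 and a small false-positive rate, Halperin et al. [5] reconstruct strings of length about $2^{0.7k}$, and Tsur [6] reaches about $2^{0.942k}$. At this false-negative rate, $D_{2/3}>\ln4$ for every false-positive rate up to 0.09. Given the two ends, we therefore reach length $2^{(1-\eta)k}$, and the exponent 1 is optimal.

**Example 3.** Suppose that all $(k-1)$-mers are public, as in [1]. They form a noiseless release of order $k-1$. For a Markov source, Theorem 1 and Lemma 5 below then place the threshold at $2\ln n/H_2$, whichever mechanism is applied to the multiplicities.

## III. Background and Related Work

**de Bruijn Graphs.** Put $K=k-1$. The complete de Bruijn graph has node set $\Sigma^K$. Each $w\in\Sigma^k$ is an edge from its length-$K$ prefix to its length-$K$ suffix. We identify a walk of $b$ edges with the string of length $K+b$ that it spells. For $b\le K$, the walk is determined by $b$ and its end nodes.

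The string $S=S[0..n-1]$ visits the nodes $v_i=S[i..i+K-1]$, and $e_i$ is its edge from $v_{i-1}$ to $v_i$. These nodes and edges are *true*. All other edges are *fake*. We write $E(x)$ for the set of $k$-mers of $x$, and $E=E(S)$.

**Noise.** Let $f$ and $g$ be the densities of $P$ and $Q$ with respect to $P+Q$, and let $L=f/g\in[0,\infty]$. For $0<t<1$,

$$\beta(t):=\int f^tg^{1-t}=\mathbb E_QL^t=\mathbb E_PL^{-(1-t)}=e^{-(1-t)D_t}.$$

The function $D_t$ is nondecreasing and tends to $D$ as $t\uparrow1$. On $(0,1)$ it is either continuous and finite, or identically infinite [8]. Algorithms may look up $L(Y_w)$ for any $w$ and use exact real arithmetic.

We generate the release from independent variables $\xi_i\sim P$, also independent of $S$. If $e_i$ occurs once in $S$, then $Y_{e_i}=\xi_i$. All other values are drawn afresh.

**Sources.** Let $\mu(x)$ be the probability of the word $x$, with $\mu=1$ on the empty word. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, $k$ and the words involved. Markov sources have three standard properties. The first follows from positivity, and the others from the Perron–Frobenius theorem.

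- **(M1)** For a constant $C$, the joint law of any $b$ disjoint fragments of $S$ is within a factor $C^b$ of the law of independent words drawn from $\mu$. In particular, $\mu(xy)\asymp\mu(x)\mu(y)$.
- **(M2)** For $t>0$, we have $\sum_{|x|=\ell}\mu(x)^t\asymp e^{(1-t)H_t\ell}$. The function $H_t$ is continuous and nonincreasing, and $H_1=h$.
- **(M3)** For $t>0$, there is a Markov source $\nu$ of the same order with $\nu(x)\asymp\mu(x)^te^{-(1-t)H_t|x|}$.

**Lemma 1.** *For a Markov source and $r\ge(2+\eta)\ln n/H_2$, w.h.p. no word of length $r$ occurs twice in $S$.*

*Proof.* Two disjoint fragments of length $r$ agree with probability $\lesssim e^{-rH_2}$. If two fragments at distance $\Delta<r$ agree, then the first $\Delta$ letters determine the next $r$. This has probability $\lesssim\max_{|x|=r}\mu(x)\lesssim e^{-rH_2/2}$. There are at most $n^2$ pairs of the first kind and $nr$ of the second. □

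**Two Published Tools.** *Finner's inequality* [9]: if $F_1,F_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable is read by at most two of them, then $\mathbb E\prod_iF_i^{1/2}\le\prod_i(\mathbb EF_i)^{1/2}$. *The recurrence theorem* [10]: if $R_j$ is the smallest positive shift at which the first $j$ letters of a stationary ergodic source recur, then $(\ln R_j)/j\to h$ almost surely.

**Reconstruction from Substrings.** The noiseless threshold $2\ln n/H_2$ is due to Dyer et al. [2] and Arratia et al. [3]. It comes from the interleaved repeats identified by Ukkonen [11]. The closest result to ours is that of Motahari, Bresler and Tse [4], who treat randomly sampled substrings of independent and Markov sources. If each occurrence is kept with probability $\varrho$ and nothing is added, (1) gives

$$k^*=\ln n\cdot\max\Big\{\frac{2}{H_2},\ \frac{1}{\ln(1/(1-\varrho))}\Big\},$$

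which expresses their repeat and coverage conditions. For spectra with false positives, [5] and [6] give sufficient conditions, and we know of no earlier sharp threshold. Errors in the letters of a read form a different model [4], [12]. Likelihood weights on de Bruijn edges [13] and assembly by flows [14] are established methods. Our contribution here is the proof that they reach the statistical limit.

**Codes and Planted Paths.** The second term of (1) is an analogue of Viterbi's error exponent for convolutional codes [15]. We borrow fractional moments, lookahead decoding and a change of measure in one window from that theory. There, every received symbol carries its time index. Here, edges carry no position, so a competing path may jump between any two places in $S$.

Alternating cycles are used for planted Hamiltonian cycles in [16]. Transitions for paths planted in trees appear in [17], [18]. Section VI uses the planting argument that is common in all-or-nothing results, such as [19].

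**DP and Inference.** Correlations are known to permit inferences that DP might seem to exclude [20], [21]. A sharp reconstruction transition under DP is studied outside the string setting in [22].

## IV. Exact Algorithms for SNS

**Theorem 1.** *For a Markov source with $D>h$ and $(1+\eta)k^*\le k\le n$, SNS can be solved w.h.p. in time polynomial in $n$.*

We use the algorithm FLOW when $k=O(\log n)$, and LOOKAHEAD for larger $k$.

**FLOW Algorithm.** Let $p(w)$ be the conditional probability of the last letter of $w$ given its other letters.

1. Give each edge the weight $\omega(w)=p(w)L(Y_w)$.
2. Consider the edge sets in which out-degree minus in-degree is $1$ at $v_0$, $-1$ at $v_{n-K}$, and $0$ elsewhere. Require all edges of infinite weight and forbid those of weight zero. Among these sets, find one, $F$, that maximizes the product of its finite weights.
3. If the component of $v_0$ in $F$ is a path, output the string that it spells.

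Step 2 is a minimum-cost flow problem with unit capacities, so it takes time $\sigma^{O(k)}$.

**Cuts and Bridges.** A *cut* $c=(i,j)$, with $i\le j$, is the true walk from $v_i$ to $v_j$. It may have no edges. A *bridge* is a nonempty walk of distinct fake edges that starts and ends at true nodes. For a walk $x$ from $u$ to $v$, put

$$\Gamma(x)=\frac{\mu(x)}{\mu(u)\mu(v)}\prod_{w\text{ on }x}L(Y_w).$$

A competing solution may rearrange many pieces of $S$. The next lemma reduces all such rearrangements to one bridge and two cuts.

**Lemma 2.** *Suppose that the nodes $v_i$ are distinct and FLOW fails. Then, almost surely, there are cuts $c=(i,j)$ and $c'=(i',j')$, possibly equal, and a bridge $x$ from $v_i$ to $v_{j'}$, such that $\Gamma(x)\ge\sqrt{\Gamma(c)\Gamma(c')}$.*

*Proof.* Almost surely, true edges have positive weight and fake edges have finite weight, so $E$ is feasible. The edges of $F\setminus E$ and the reversed edges of $E\setminus F$ form a balanced graph. Decompose it into simple directed cycles. All weights on these cycles are positive and finite.

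On each cycle, the product of the fake weights is at least the product of the true weights. Otherwise, undoing the cycle would improve $F$. Since FLOW fails, some cycle visits a true node. This cycle contains a fake edge, because the true path is acyclic. It therefore alternates between reversed cuts and bridges, say $c_1,x_1,\dots,c_r,x_r$, with indices read cyclically.

The product of the weights on a walk $x$ ending at $v$ is $\Gamma(x)\mu(v)$. The walks $x_t$ and $c_{t+1}$ end at the same node. Hence

$$\prod_t\Gamma(x_t)\ge\prod_t\Gamma(c_t)=\prod_t\sqrt{\Gamma(c_t)\Gamma(c_{t+1})},$$

and some $t$ satisfies the claim. □

**Parameters.** Choose $s\in(\alpha,1)$, so that $s>2/3$ and $D_s>H_s$. Put $\beta=\beta(s)$ and

$$\lambda=\exp\big(-\min\{H_2/2,\ (1-s)H_s/s\}\big).$$

Fix $z\in(0,1)$ with $\beta e^{(1-s)H_s}\le z$. Taking $s$ close enough to $\alpha$ ensures that

$$n\lambda^K\le e^{-\Omega(K)}.\tag{2}$$

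We have $\beta\le\lambda^s$. For a word $y$ of fixed length drawn from $\mu$, and $0\le\theta\le1$, Jensen's inequality gives

$$\mathbb E_PL^{-1/3}=\mathbb E_QL^{2/3}\le\beta^{2/(3s)}\le\lambda^{2/3},\qquad \mathbb E\,\mu(y)^\theta\lesssim\lambda^{2\theta|y|}.\tag{3}$$

**Weights of Cuts.** Let $c=(i,j)$ have $a=j-i$ edges. If $a\le K$, we call $c$ *short*. Its end nodes overlap in $o=S[j..i+K-1]$, which has length $K-a$. Otherwise $c$ is *long*, and its end nodes are separated by the gap $y=S[i+K..j-1]$. Define

$$W(c)=\prod_{t=i+1}^{j}L(\xi_t)^{-1}\cdot\begin{cases}\mu(o),&c\text{ short},\\ 1/\mu(y),&c\text{ long}.\end{cases}$$

When the true nodes are distinct, (M1) gives $W(c)\asymp1/\Gamma(c)$.

Let $\overline W(c)=0$ if $c$ is long and $W(c)>\lambda^{-K}$, and let $\overline W(c)=W(c)$ otherwise. For a long cut,

$$\mathbb EW(c)^{1-s}\lesssim\beta^ae^{(1-s)H_s(a-K)}\le\lambda^{sK}z^{a-K}.$$

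By Markov's inequality, $\overline W(c)\neq W(c)$ has probability $\lesssim\lambda^Kz^{a-K}$. By (2), w.h.p. $\overline W=W$ on all cuts. Since $1-s\le1/3$, a long cut also satisfies

$$\mathbb E\overline W(c)^{1/3}\le\lambda^{-K(1/3-(1-s))}\,\mathbb EW(c)^{1-s}\lesssim\lambda^{2K/3}z^{a-K}.\tag{4}$$

Now fix cuts $c=(i,j)$ and $c'=(i',j')$ with $a$ and $a'$ edges, and fix $0\le\ell<K$. For $\ell\ge1$, a *match* is the event that the length-$\ell$ suffix of $v_i$ and the length-$\ell$ prefix of $v_{j'}$ are copies of one word $w$ at different positions of $S$. For $\ell=0$, a match always occurs and $w$ is empty. Put

$$X=X(c,c',\ell)=\sqrt{\overline W(c)\overline W(c')}\cdot\frac{\lambda^{K-\ell}}{\mu(w)}\cdot\mathbf 1[\text{match}].$$

Call the cuts *far* if they occupy disjoint fragments of $S$, and *near* otherwise. Let $\zeta=z^{(a-K)_++(a'-K)_+}$.

**Lemma 3.** *For far cuts, $\mathbb EX^{2/3}\lesssim\lambda^{2K}\zeta$. For near cuts, $\mathbb EX^{1/3}\le e^{O(\sqrt K)}\lambda^K\zeta^{1/2}$.*

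*Proof.* Let $o$ and $o'$ be the overlaps of the two cuts, taken to be empty for long cuts. Split the $\ell$ positions of $w$ into at most three pieces. Do this so that the first copy of each piece lies inside or outside $o$, and the second copy lies inside or outside $o'$. Up to a constant, $X^{2/3}$ is at most $\lambda^{2(K-\ell)/3}$ times the product of the following factors.

- A long cut contributes $\overline W^{1/3}$, whose mean is bounded in (4).
- A short cut contributes $L(\xi_t)^{-1/3}$ for each of its edges. It also contributes $\mu(y)^{1/3}$, where $y$ is the part of its overlap outside its copy of $w$. By (3), the means are at most $\lambda^{2/3}$ and $\lesssim\lambda^{2|y|/3}$, respectively.
- A piece $y$ of $w$ that lies in $d\in\{0,1,2\}$ of the overlaps contributes $\mathbf 1[\text{its copies agree}]\,\mu(y)^{(d-2)/3}$. If the copies are disjoint, the mean is $\asymp\mathbb E\mu(y)^{(1+d)/3}\lesssim\lambda^{2(1+d)|y|/3}$.

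Multiply these bounds. Apart from $\zeta$, each cut accounts for $\lambda^{2K/3}$, since a short cut has $a$ edges and $K-a$ overlap letters. The word $w$ accounts for a further $\lambda^{2\ell/3}$. With the prefactor, the product is $\lesssim\lambda^{2K}\zeta$. For far cuts, the factors read disjoint fragments and different noise variables, so (M1) proves the first claim.

For near cuts, let $\Delta$ be the distance between the starting positions of the two copies of $w$.

Suppose first that $\ell=0$ or $\Delta\ge\sqrt K$. Refine the pieces into $O(\sqrt K)$ pieces of length at most $\sqrt K$, so that the two copies of each piece are disjoint. The factorization and the bound on the product of the means remain valid up to $e^{O(\sqrt K)}$.

The endpoints of the fragments read by the factors divide these fragments into $O(\sqrt K)$ blocks. Every block and every $\xi_t$ is read by at most two factors, one for each cut. Replace the blocks by independent words drawn from $\mu$. By (M1), this changes $\mathbb EX^{1/3}$ by a factor $e^{O(\sqrt K)}$. It changes the mean of a factor that reads $b$ blocks by $e^{O(b)}$, and hence the product of the means by $e^{O(\sqrt K)}$. Finner's inequality now gives the claim.

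Suppose instead that $\ell\ge1$ and $\Delta<\sqrt K$. A match requires $\Delta\ge1$, and then $w$ is determined by its first $\min\{\Delta,\ell\}$ letters. So $w$ has at most $\sigma^{\sqrt K}$ possible values. For a fixed value, $X^{2/3}$ has the form $FF'$, where $F$ depends only on $c$ and $F'$ only on $c'$. Each includes the indicator that its copy takes this value. By Cauchy–Schwarz, $\mathbb E(FF')^{1/2}\le(\mathbb EF\,\mathbb EF')^{1/2}$. The product $\mathbb EF\,\mathbb EF'$ is at most the mean of $X^{2/3}$ for independent cuts, which is $\lesssim\lambda^{2K}\zeta$ as above. Summing over $w$ completes the proof. □

**Proposition 1.** *Under the assumptions of Theorem 1, FLOW outputs $S$ w.h.p.*

*Proof.* Condition on $S$ and $\xi$. By Lemma 1 and the discussion above, we may assume that the true nodes are distinct and that $\overline W=W$. The values on fake edges are independent with law $Q$.

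Fix $c$ and $c'$, and consider bridges from $v_i$ to $v_{j'}$. Those with $b\ge K$ edges spell $v_iyv_{j'}$, and we assign them to $\ell=0$. For them,

$$\sum_x\mathbb E\,\Gamma(x)^s\lesssim\sum_{b\ge K}\beta^b\sum_{|y|=b-K}\mu(y)^s\lesssim\lambda^{sK}.$$

For $\ell\ge1$, there is at most one bridge with $K-\ell$ edges. It requires a match, because if the two copies of $w$ were at the same position, the walk would be true. This bridge has $\mathbb E\Gamma(x)^s\lesssim(\lambda^{K-\ell}/\mu(w))^s$.

By Markov's inequality, the event of Lemma 2 for a given triple $(c,c',\ell)$ has conditional probability

$$\lesssim\min\{1,X^s\}\le\min\{X^{2/3},X^{1/3}\}.$$

For given $a,a',\ell$, there are at most $n^2$ far pairs and $n(a+a'+2K)$ near pairs. Take expectations, apply Lemma 3, and sum over $a,a',\ell$. The total is

$$O(K^3n^2\lambda^{2K})+e^{O(\sqrt K)}n\lambda^K,$$

which is $o(1)$ by (2). □

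**LOOKAHEAD Algorithm.** A *predictor* $q$ assigns a distribution to the next letter, given the preceding letters. Suppose that a prefix of $S$ is known. Score each continuation of $T$ letters by its probability under $q$ times the product of $L(Y_w)$ over its $T$ new edges. Append the first letter of a best continuation. Start from $v_0$, and repeat until only the public suffix remains.

The guarantee holds for individual strings.

**Lemma 4.** *Fix $h_0<D$. There is a constant $C$ with the following property. Let $T\ge C\ln n$ and $K\ge r+T$. Suppose that $S$ repeats no word of length $r$, and that $q$ gives every $T$ consecutive letters of $S$ conditional probability at least $e^{-h_0T}$. Then LOOKAHEAD outputs $S$ with probability at least $1-2/n$, using $O(n\sigma^T)$ lookups.*

*Proof.* Choose $t<1$ with $D_t>h_0$, and fix a correct prefix. The true continuation scores below $n^2$ with probability at most $(n^2e^{h_0T})^{1-t}\beta(t)^T$. This is at most $n^{-2}$ for large $C$.

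Consider a continuation whose first letter is wrong. Each of its edges begins with $r$ known letters, which occur only once in $S$, and contains the wrong letter. Its edges are therefore distinct and fake. Since $\mathbb E_QL\le1$, the scores of all such continuations have total expectation at most 1. So one of them reaches $n^2$ with probability at most $n^{-2}$. A union bound over the prefixes finishes the proof. □

*Proof of Theorem 1.* Let $q$ be the source's own predictor, and choose $h_0\in(H_s,D_s)$. By (M1), (M2) and Markov's inequality, a given window of $T$ letters violates the hypothesis of Lemma 4 with probability $\lesssim e^{-(1-s)(h_0-H_s)T}$. With Lemma 1, both hypotheses on $S$ hold w.h.p. for suitable $r,T=O(\log n)$.

If $K\ge r+T$, run LOOKAHEAD. Otherwise $\sigma^k$ is polynomial in $n$, and we run FLOW. □

## V. Matching Lower Bound for SNS

Each term of (1) comes from its own obstruction. The first is classical [2]–[4], [11], and we include it for completeness.

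**Lemma 5.** *For a Markov source and $k\le(2-\eta)\ln n/H_2$, every algorithm fails w.h.p., even when given the exact multiplicities and the two end nodes.*

*Proof.* Increasing $k$ only adds information, so assume $k=\lfloor(2-\eta)\ln n/H_2\rfloor$.

Take two disjoint intervals of length $\Theta(n)$. In each, select $J=\Theta(n/K)$ fragments of length $K$, separated by $K$ letters. Given all other letters, these fragments are independent, with laws $\asymp\mu$. The number of equal pairs across the two intervals has mean $m\asymp J^2e^{-KH_2}\to\infty$. Its variance is at most $m+O(J^3\sum_{|x|=K}\mu(x)^3)=m+O(m^{3/2})$. So w.h.p. the intervals share a $K$-mer.

Fix $r$, and divide $S$ into $r$ groups of eight intervals of nearly equal length. W.h.p., in each group the first and fifth intervals share a $K$-mer $u$, and the third and seventh share a $K$-mer $v$. The group then contains a substring $uAvBuCv$.

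Exchanging $A$ and $C$ preserves the multiplicities and the end nodes, and hence the probability of the string. It changes the string, because $A$ and $C$ are longer than any repeat (Lemma 1). Thus at least $2^r$ equally likely strings fit the data. The success probability is at most $2^{-r}+o(1)$ for every $r$. □

The second obstruction is a rare window in which the letters carry more information than the noisy edges can convey.

**Theorem 2.** *For a Markov source with $D>h$ and $k\le(1-\eta)k^*$, every algorithm solves SNS with probability $o(1)$.*

*Proof.* By Lemma 5, we may assume that the second term of (1) is strictly the larger, and that $k\ge1.5\ln n/H_2$. Then $\alpha>2/3$, since $H_{2/3}\ge H_2$. By continuity, $D_\alpha=H_\alpha$. With $\rho=(1-\alpha)/\alpha$, the hypothesis gives

$$\rho H_\alpha K\le(1-\eta)\ln n.\tag{5}$$

*Step 1: tilted letters and noise.* Let $\nu$ be given by (M3) with $t=\alpha$, and let $h_\nu$ be its entropy rate. Let $R$ have density $f^\alpha g^{1-\alpha}/\beta(\alpha)$. Since $0<\alpha<1$, $\ln L$ is integrable under $R$. Put $d=\mathrm{KL}(R\|Q)$. Taking logarithms in the two definitions gives

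$$\mathrm{KL}(R\|P)=\rho(H_\alpha-d),\qquad \mathrm{KL}(\nu\|\mu)=\rho(h_\nu-H_\alpha),\tag{6}$$

where the second quantity is a rate per letter. Hence $d\le H_\alpha\le h_\nu$. If $d=h_\nu$, then $R=P$ and $\nu=\mu$, which would give $D=h$. So $d<h_\nu$.

Fix a small $\tau>0$. Put $\ell=\lceil(d+\tau)K/(h_\nu-d)\rceil$ and $b=\ell+K$. Then $\ell=\Theta(K)$ and

$$\ell h_\nu-bd=\tau K+O(1).\tag{7}$$

*Step 2: one tilted window cannot be noticed.* Take $N=\lfloor n/(\ell+2K)\rfloor$ disjoint windows in $S$. Each has a *middle* of $\ell$ letters and two flanks of $K$ letters. Exactly $b$ edges of $S$ meet a given middle.

Define a modified experiment $\mathsf P_m$ as follows. Redraw the middle of window $m$ from $\nu$, and redraw its $b$ variables $\xi_i$ independently from $R$. Let $\Lambda_m$ be the density of $\mathsf P_m$ with respect to the original experiment $\mathsf P$. By (M1), the ergodic theorem, (6) and (7), under $\mathsf P_m$ we have w.h.p.

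$$\ln\Lambda_m=\rho\ell(h_\nu-H_\alpha)+\rho b(H_\alpha-d)+o(K)=\rho(H_\alpha+\tau)K+o(K).$$

For small $\tau$, (5) shows that this is at most $(1-\eta/2)\ln n$. Therefore $\overline\Lambda_m=\Lambda_m\mathbf 1[\Lambda_m\le n^{1-\eta/2}]$ satisfies $\mathbb E_{\mathsf P}(\Lambda_m-\overline\Lambda_m)=o(1)$, uniformly in $m$.

Under $\mathsf P$, condition on the letters outside all middles. The $\Lambda_m$ are then independent with mean 1. The average of the $\overline\Lambda_m$ has conditional variance at most $n^{1-\eta/2}/N=o(1)$. It follows that

$$\mathbb E_{\mathsf P}\Big|\frac1N\sum_m\Lambda_m-1\Big|=o(1).$$

So $\mathsf P$ is within total variation distance $o(1)$ of the average of the $\mathsf P_m$. It suffices to bound the success probability under each $\mathsf P_m$, uniformly in $m$.

*Step 3: the tilted middle cannot be recovered.* Call the middle *clean* if each of its $b$ edges occurs once in $S$. We first show that this holds w.h.p.

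By the ergodic theorem, $-\ln\mu$ grows at rate $h$ on the flanks, and at rate $h_\nu+\mathrm{KL}(\nu\|\mu)\ge h$ on the middle. So w.h.p. all $b$ edges satisfy $\mu(w)\le e^{-kh+o(K)}$. Given the window, one of them occurs wholly outside it with probability $\lesssim bne^{-kh+o(K)}=o(1)$.

There remain $O(K^2)$ pairs of $k$-mer occurrences that both meet the window. Each pair agrees with probability $e^{-\Omega(k)}$, because the conditional probability of a letter given the earlier letters is bounded away from 1. Hence the middle is clean w.h.p.

Now reveal all letters outside the middle. For a clean middle $x$, the release has density $\prod_w\frac{dR}{dQ}(Y_w)$, taken over its $b$ edges, with respect to a law $\mathsf Q$. Here $\mathsf Q$ is the law of the release when those $b$ occurrences are deleted, and it does not depend on $x$.

W.h.p. this density is at most $e^{bd+\tau K/3}$, and $\nu(x)\le e^{-\ell h_\nu+\tau K/3}$. By (7), the success probability is at most

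$$o(1)+e^{-\tau K/3+O(1)}\sum_x\mathsf Q[\text{the output has middle }x]=o(1).\qquad□$$

## VI. Partial Reconstruction for Ergodic Sources

A single $k$-mer may itself be confidential [1], so we now ask how many true edges can be identified. The Markov assumption is no longer needed.

**Theorem 3.** *Let the source be stationary and ergodic with $h>0$, and let $(1+\eta)\ln n/h\le k=o(n)$.*

*(I) If $D>h$, then for every $\tau>0$ an algorithm running in time $\sigma^{O(k)}$ outputs a set $F$ with $\mathbb E|F\triangle E|\le\tau n$ for all large $n$.*

*(II) If $D<h$, then every algorithm that outputs a set $F$ of $O(n)$ edges has $\mathbb E|F\cap E|=o(n)$.*

**Preliminaries.** Put $j=\lceil(1+\eta/2)\ln n/h\rceil$, so that $k-j=\Omega(k)$. *Mark* a position if the length-$j$ word starting there occurs elsewhere in $S$. Apply the recurrence theorem to the source and to its reversal. It shows that the expected number of marked positions is $o(n)$.

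Every occurrence of a repeated $k$-mer contains $\Omega(k)$ marked positions. A maximal disjoint family of such occurrences therefore has expected size $o(n/k)$. This yields the following fact.

**(R)** In expectation, only $o(n)$ positions lie within distance $O(k)$ of an occurrence of a repeated $k$-mer. In particular, $\mathbb E|E|=n-o(n)$.

For every $\tau>0$, there is a strictly positive predictor $q$ of finite order whose expected logarithmic loss lies in $[h,h+\tau]$. We write $q(w)$ for the probability it gives to the last letter of the edge $w$. For a walk $x$, we write $q(x)$ for the product of $q(w)$ along $x$.

*Proof of (I).* Choose $q$, a constant $B$, and $\gamma>0$, such that

$$\varphi(w)=\ln\big(q(w)\min\{L(Y_w),B\}\big)-\gamma$$

has positive mean when $w$ comes from the source and $Y_w\sim P$. This is possible because $D>h$. Put $T=\lceil k\ln\sigma/\gamma\rceil$.

For a constant $A$, call an edge *left-supported* if it ends a walk of $T$ distinct edges, all of whose final segments have $\varphi$-sum at least $-A$. Define *right-supported* symmetrically, using a predictor for the reversed source and the same small $\gamma$. Let $F$ be the set of edges with both properties. Exhaustive search finds $F$ in time $\sigma^{O(k)}$.

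The backward partial sums of a stationary ergodic sequence with positive mean are almost surely bounded below. Together with (R), this gives $\mathbb E|E\setminus F|\le\tau n/2$ for a large enough $A$.

Next consider a left-supported fake edge, and let $b$ be the number of consecutive fake edges that end its supporting walk. If $b<T$, this final segment starts at a true node. From a fixed node, the expected number of walks of $b$ distinct fake edges with $\varphi$-sum at least $-A$ is at most $e^{A-\gamma b}$. This follows from Markov's inequality and $\mathbb E_QL\le1$. So the expected number of left-supported fake edges with $b>t$ is at most

$$e^A\Big(n\sum_{b>t}e^{-\gamma b}+\sigma^Ke^{-\gamma T}\Big)\le\tau n/8$$

for a large constant $t$ and all large $n$. The same holds on the right.

Every remaining fake edge of $F$ lies on a fake walk of $b'\le2t$ edges from some $v_i$ to some $v_{i'}$. The first $K-b'\ge j$ letters of $v_{i'}$ then also occur at position $i+b'$. Since the walk is fake, $i'\ne i+b'$, so $i'$ is marked. Each marked position accounts for at most $\sigma^{2t+1}$ such edges. Their expected number is $o(n)$. □

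*Proof of (II).* Since $D<\infty$, we have $P\ll Q$, and $\ln L$ is integrable under $P$.

*Step 1: removing multiplicities.* Put $Y'_w=\xi_i$ if the first occurrence of $w$ in $S$ is $e_i$, and $Y'_w=Y_w$ for fake $w$. Let the *hint* $J(x)$ be the string $x$ with most letters blanked out. Only the first $K$ letters, the last $K$ letters, and the letters in occurrences of repeated $k$-mers remain visible.

The hint determines the repeated $k$-mers and their multiplicities. So the algorithm's input can be simulated from $(Y',J(S))$, and we give it this pair instead.

Fix $\theta>0$, and put $\tau=(h-D)\theta/4$. Take the corresponding predictor $q$. Let $\mathcal T$ be the set of strings $x$ with $\mu(x)\le e^{2\tau n}q(x)$ and at most $\delta_nn$ visible letters, where $\delta_n\to0$ slowly. By (R), the ergodic theorem and the Shannon–McMillan–Breiman theorem, $S\in\mathcal T$ w.h.p. The hint takes $e^{o(n)}$ values on $\mathcal T$.

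For a hint value $y$, put

$$Z_y=\sum_{x:J(x)=y}\mu(x)\prod_{w\in E(x)}L(Y'_w).$$

This is the density of $Y'$ on the event $J(S)=y$, with respect to independent $Q$-values. Hence $\Pr[J(S)=y,\ Z_y<e^{-\tau n}]\le e^{-\tau n}$. Summing over the hints on $\mathcal T$ shows that $Z_{J(S)}\ge e^{-\tau n}$ w.h.p.

Let $\mathcal A=\{x\in\mathcal T:|E(x)\cap E|\ge\theta n\}$. W.h.p. the posterior mass of $\mathcal A$ is at most $e^{3\tau n}U$, where $U=\sum_{x\in\mathcal A}q(x)\prod_{w\in E(x)}L(Y'_w)$. Averaging over the fake edges gives

$$\mathbb E[U\mid S,\xi]=\sum_{x\in\mathcal A}q(x)\prod_{w\in E(x)\cap E}L(Y'_w).\tag{8}$$

*Step 2: shared edges form few runs.* Call $e_i$ *plain* if its starting position is unmarked. A plain edge occurs once in $S$, and its first $j$ letters determine $i$.

Scan the edges of $x$ in order. On meeting a plain true edge $e_i$ outside a run, open a *run*. Extend it for as long as $x$ continues with $e_{i+1},e_{i+2},\dots$

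Consecutive runs open more than $k-j$ steps apart. To see this, suppose that the next run opened with $e_{i'}$ after $t\le k-j$ steps. The first $j$ letters of $e_{i'}$ would lie inside $e_i$, which forces $i'=i+t$. Then $x$ would follow $S$ between the two edges, and the first run would include $e_{i'}$. Thus there are $O(n/k)=o(n)$ runs.

Let $I(x)$ be the set of indices $i$ used by the runs. It is a union of $o(n)$ intervals. It differs from the set of first occurrences of the words in $E(x)\cap E$ only at non-plain indices. W.h.p. there are $o(n)$ such indices, and the sum of $|\ln L(\xi_i)|$ over them is $o(n)$. In particular, $|I(x)|\ge\theta n-o(n)$ for $x\in\mathcal A$.

Let $q_{\rm out}(x)$ be the product of $q$ over the edges of $x$ outside runs, and put $\psi_i=\ln(q(e_i)L(\xi_i))$. An index used several times only adds factors $q\le1$. So the term of $x$ in (8) is at most

$$q_{\rm out}(x)\exp\Big(\sum_{i\in I(x)}\psi_i+o(n)\Big).\tag{9}$$

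*Step 3: summation.* The sequence $\psi_i$ is stationary, ergodic and integrable, with mean $\bar\psi\le-(h-D)$. We claim that w.h.p. $\sum_{i\in I}\psi_i=\bar\psi|I|+o(n)$, uniformly over all unions $I$ of $O(n/k)$ intervals.

To prove this, divide the indices into blocks of constant length $M$. The total absolute deviation of the block sums has expectation at most $\epsilon_Mn$, where $\epsilon_M\to0$ by the $L^1$ ergodic theorem. The set $I$ splits only $o(n)$ blocks, and these contribute $o(n)$ by uniform integrability. Letting $M\to\infty$ proves the claim.

Fix the first $K$ letters of $x$ and the places in $x$ where runs begin and end. There are $e^{o(n)}$ choices. Every letter appended inside a run is determined by $S$ and the earlier letters, because the tail node of the opening edge determines its index. So $q_{\rm out}$ sums to at most 1 for each choice.

By (8) and (9), w.h.p.

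$$\mathbb E[U\mid S,\xi]\le e^{-(h-D)\theta n+o(n)}=e^{-4\tau n+o(n)}.$$

By Markov's inequality, the posterior mass of $\mathcal A$ tends to 0 in probability.

Let $S'$ be an independent sample from the posterior. It has the same law as $S$, so it lies in $\mathcal T$ w.h.p. Since $\theta$ was arbitrary, $\mathbb E|E\cap E(S')|=o(n)$.

Finally, let $\pi_w$ be the posterior probability that $w\in E$. Then $\mathbb E\sum_w\pi_w^2=\mathbb E|E\cap E(S')|$. By Cauchy–Schwarz,

$$\mathbb E|F\cap E|=\mathbb E\sum_{w\in F}\pi_w\le\Big(O(n)\cdot\mathbb E\sum_w\pi_w^2\Big)^{1/2}=o(n).\qquad□$$

**Corollary 1.** *For a Markov source with $D<h$ and any $k=o(n)$, every algorithm solves SNS with probability $o(1)$.*

*Proof.* If $k\le1.5\ln n/H_2$, apply Lemma 5. Otherwise $k\ge1.5\ln n/h$. Apply Theorem 3(II) to the set of $k$-mers of the output, and use (R). □
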